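# Critical limit points of the block nonlinear Gauss-Seidel method under random errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $m\ge3$ blocks, the nonlinear Gauss-Seidel (GS) method can cycle away from all critical points of a smooth function. We study whether this failure survives when each block minimizer is computed with a small random error, whose density is comparable to the uniform one. Let $f$ be continuously differentiable with compact level sets on a product of closed convex sets, and let the errors have any fixed size. We prove that, if the first $m-3$ blocks are unconstrained, then almost every run that has a limit point has a critical one. This covers unconstrained problems with any number of blocks and constrained problems with three blocks, without convexity of $f$, uniqueness of minimizers or proximal terms. The conclusion is false for four box-constrained blocks. For $f$ bounded below with Lipschitz gradient, we obtain an $O(\varepsilon^{-2})$ complexity bound for three unconstrained blocks and errors of size proportional to $\varepsilon$, and we show that it fails for four. For the same functions, perturbing all the variables before each exact minimization gives an $O(\varepsilon^{-2})$ bound for any number of unconstrained blocks. Under constraints it gives $O(\varepsilon^{-3})$, provided that the gradient is bounded on the feasible set.

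## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=X_1\times\dots\times X_m\subseteq R^n, \tag{1}$$

in which $f:R^n\to R$ is of class $C^1$, $m\ge 3$, and each $X_i\subseteq R^{n_i}$ is nonempty, closed and convex. The *block nonlinear Gauss-Seidel* (GS) *method* visits the blocks cyclically and replaces each one by a global minimizer of $f$, the others being fixed.

Powell [13] gave functions of three variables on which the method approaches a closed loop of noncritical points. Convergence theorems have therefore required additional structure. Grippo and Sciandrone [8], [9] showed that a limit point of the partial updates is always critical with respect to two consecutive blocks, which settles the two-block case. For more blocks, one assumes pseudoconvexity [18], [9], or uniqueness or generalized convexity in most of the subproblems [9], [14]. Alternatively, one adds proximal terms [9], [1], or chooses the blocks greedily [2] or at random [17]. A recent account is given in [12].

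Powell observed that small perturbations destroy the cycle in his first example (see also [17]). We ask whether this is a general law: *can the failure of the GS method persist when the subproblems are solved with small random errors?* The objective is fixed and arbitrary, and an error affects only the block that has just been computed. Such an error can never improve on the exact minimizer, so it is not clear that it should help. Our answers are as follows, for the error model of Assumption 2 below.

(i) Suppose that $f$ has compact level sets on $X$, the errors have a fixed size, and the first $m-3$ blocks are unconstrained. Then almost every run with a limit point has a critical limit point (Proposition 5.1).

(ii) With four box-constrained blocks, all limit points can be noncritical with probability one, however small the errors are (Proposition 6.2). Constraints, which leave the conclusions of [9] unchanged, are thus decisive here.

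(iii) Suppose that $f$ is bounded below with Lipschitz gradient and that there are three unconstrained blocks. Then errors of a small size $\sigma$ make most iterates $\varepsilon$-critical within $O(1/(\sigma\varepsilon))$ steps. Square summable errors guarantee $\liminf\|\nabla f\|=0$ if they are not summable, and need not do so otherwise (Propositions 4.1 and 6.4). With four blocks, the time spent away from critical points can exceed any prescribed power of $1/\sigma$ (Proposition 6.3).

(iv) For the functions in (iii), polynomial bounds hold for every $m$ if all the variables are perturbed before each exact minimization. This includes constrained problems on which $\nabla f$ is bounded (Propositions 7.1 and 7.2).

Random errors in block methods are usually treated as something that an already convergent method must tolerate, as in [3]. Here they are the cause of convergence. Noise is also known to drive gradient-like methods away from unstable critical points [11], but our difficulty is to approach a critical point at all. The closest use of perturbations that we know is by Feng and Yuan [6]. They perturb the iterate of a proximal difference-of-convex algorithm in order to strengthen criticality to directional stationarity.

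Our proofs carry optimality conditions from one partial update to the next. This idea comes from the pseudoconvex case [18], [9], and it is made quantitative for convex functions in [10]. The new point is that random errors can take the place of convexity in that argument.

*Notation.* Block indices are taken modulo $m$, and $i(t)\in\{1,\dots,m\}$ is the index congruent to $t$. We write $\nabla_i f$ for the gradient with respect to $x_i$, $\|\cdot\|$ for the Euclidean norm, and $B(x,r)$ for a closed ball. For $x\in X$ we set

$$S_i(x)=\{y\in X: y_j=x_j \text{ for } j\ne i\},\qquad T_i(x)=\arg\min_{y\in S_i(x)} f(y).$$

A point $x\in X$ is *critical* if $\nabla f(x)^T(y-x)\ge0$ for all $y\in X$. This can be checked block by block, and it is equivalent to the vanishing of

$$\mathcal R(x)=\operatorname{dist}(-\nabla f(x),N_X(x)),$$

where $N_X(x)$ is the normal cone. We say that $f$ has *compact level sets* if $\{x\in X:f(x)\le c\}$ is compact for every $c$.

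## 2. An inequality for exact minimization

For a smooth convex function, an exact block minimization that gains little cannot change the gradient much. We show that this holds on average for nonconvex functions after a random displacement. The quantitative results of the paper use the following assumption.

**Assumption 1.** *The function $f$ is bounded below on $R^n$, and $\nabla f$ is Lipschitz continuous on $R^n$ with constant $L>0$.*

We start from a consequence of the classical fact that convex level sets have nonnegative mean curvature.

**Proposition 2.1.** *Let $h:R^d\to[0,\infty)$ be convex, let $c>0$, and let $\rho\ge0$ be Lipschitz continuous with compact support. Then*

$$\int_{\{h<c\}}\|\nabla h\|\,\rho\;\le\;\int\min\{h,c\}\,\|\nabla\rho\|. \tag{2}$$

*Proof.* Suppose first that $h$ is smooth. For $\eta>0$ put $V=\nabla h/(\|\nabla h\|^2+\eta)^{1/2}$. Since $\|V\|\le1$ and $\nabla^2h$ is positive semidefinite,

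$$\operatorname{div}V=\frac{\operatorname{tr}\nabla^2h-V^T\nabla^2h\,V}{(\|\nabla h\|^2+\eta)^{1/2}}\ge0 .$$

Integration by parts gives

$$\int_{\{h<c\}}\rho\,\nabla h^TV=-\int\min\{h,c\}\,(\nabla\rho^TV+\rho\operatorname{div}V)\le\int\min\{h,c\}\,\|\nabla\rho\|,$$

and (2) follows as $\eta\to0$. In general, the mollifications of $h$ are convex and nonnegative. They converge to $h$ locally uniformly, and their gradients converge almost everywhere. Fatou's lemma completes the proof. ∎

Let $Y\subseteq R^n$ be any set, let $y^0\in Y$, and let $\theta$ be a random vector in a subspace $U$ of dimension $d\ge1$. Let $y$ be any measurably chosen minimizer of $f(\cdot+\theta)$ over $Y$. With $P_U$ the orthogonal projection, define

$$D=f(y^0+\theta)-f(y+\theta),\qquad \delta=P_U\big[\nabla f(y^0+\theta)-\nabla f(y+\theta)\big].$$

**Proposition 2.2.** *Suppose that Assumption 1 holds.*

(i) *If $\theta$ has a density at most $\kappa$ with respect to the uniform distribution on $U\cap B(0,\sigma)$, then for every $a\ge4L\sigma$,*

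$$\mathbb P(\|\delta\|\ge a)^2\le\frac{8\kappa d}{a\sigma}\,(\mathbb ED+L\sigma^2).$$

(ii) *If $\theta$ has density on $U$ proportional to $\exp(-d\|\theta\|/\sigma)$, then*

$$\mathbb E\|\delta\|\le\frac d\sigma\,(\mathbb ED+4L\sigma^2).$$

*Proof.* For $u\in U$ let

$$h(u)=\sup_{y'\in Y}\big\{f(y^0+u)-f(y'+u)+L\|u\|^2\big\}.$$

Each function in braces is convex in $u$. Hence $h$ is convex, and it is finite and nonnegative. At $u=\theta$ the supremum is attained by $y$. As $h$ is differentiable almost everywhere, with probability one

$$h(\theta)=D+L\|\theta\|^2,\qquad \nabla h(\theta)=\delta+2L\theta. \tag{3}$$

For (i), use (2) with $\rho(u)=(1-\operatorname{dist}(u,B(0,\sigma))/\eta)_+$ and let $\eta\to0$. The ratio of surface to volume of the ball is $d/\sigma$, so

$$\mathbb E\big[\|\nabla h(\theta)\|\,1_{\{h(\theta)<c\}}\big]\le\kappa cd/\sigma .$$

By (3), $\|\delta\|\ge a$ implies $\|\nabla h(\theta)\|\ge a/2$. Markov's inequality yields

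$$\mathbb P(\|\delta\|\ge a)\le\frac{\mathbb Eh(\theta)}c+\frac{2\kappa cd}{a\sigma},$$

and minimizing over $c$ gives (i).

For (ii), use (2) with $\rho(u)=(e^{-d\|u\|/\sigma}-\eta)_+$, and let $\eta\to0$ and $c\to\infty$. This gives $\mathbb E\|\nabla h(\theta)\|\le(d/\sigma)\,\mathbb Eh(\theta)$. The variable $\|\theta\|$ has a gamma distribution, with

$$\mathbb E\|\theta\|=\sigma,\qquad \mathbb E\|\theta\|^2=(1+1/d)\sigma^2\le2\sigma^2. \tag{4}$$

The assertion now follows from (3). ∎

## 3. Preliminary results

We count single block updates and write the inexact method as follows.

**IGS Method**

*Data.* $x^0\in X$ and numbers $\sigma_t>0$, $t\ge1$.

*Step 0.* Set $t=1$.

*Step 1.* With $i=i(t)$, choose $z^t\in T_i(x^{t-1})$.

*Step 2.* Take $x^t\in S_i(z^t)$ with $\|x^t-z^t\|\le\sigma_t$. Increase $t$ by one and return to Step 1. □

All subproblems are assumed to have solutions, which is automatic when the level sets are compact. Ties may be broken by any measurable rule depending on the past. Let $\mathcal F_t$ denote the history up to and including the choice of $z^t$.

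**Assumption 2.** *There is $\kappa\ge1$ such that, for every $t$ and $i=i(t)$, the conditional law of $x_i^t$ given $\mathcal F_t$ has a density with values in $[1/\kappa,\kappa]$ with respect to the uniform distribution on $X_i\cap B(z_i^t,\sigma_t)$.*

Uniformity refers to Lebesgue measure on the affine hull of $X_i$. The errors may be biased, and their laws may depend on the past.

Let $K_i$ be the set of limit points of $\{x^t:i(t)=i\}$. When $\sigma_t=\sigma$ for all $t$, define also

$$K_i^\circ=\{z\in X:\ \text{every } y\in S_i(z) \text{ with } \|y-z\|<\sigma \text{ belongs to } K_i\}.$$

Since $K_i$ is closed and $X$ is a product, $K_i^\circ$ is a closed subset of $K_i$.

**Proposition 3.1.** *Suppose that $f$ has compact level sets and that Assumption 2 holds with $\sigma_t=\sigma$. Then, with probability one,*

$$T_i(x)\cap K_i^\circ\ne\emptyset\qquad\text{for all } i \text{ and all } x\in K_{i-1}. \tag{5}$$

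*Proof.* Fix $i$ and countable bases of nonempty relatively open sets for $X$ and $X_i$. Consider the pairs $(O,O')$ of basic sets, $O\subseteq X$ and $O'\subseteq X_i$, such that $O'\subseteq B(z_i,\sigma)$ for all $z\in O$. By convexity of $X_i$, the set $O'$ has positive measure. Hence, when $i(t)=i$ and $z^t\in O$, the probability $\mathbb P(x_i^t\in O'\mid\mathcal F_t)$ is bounded below by a positive constant depending on the pair.

The conditional Borel-Cantelli lemma [5] states that events $A_t\in\mathcal F_{t+1}$ occur infinitely often, almost surely, on the set where $\sum_t\mathbb P(A_t\mid\mathcal F_t)=\infty$. So the following holds with probability one for all pairs: if $z^t\in O$ for infinitely many $t$ with $i(t)=i$, then infinitely many of these $t$ also satisfy $x_i^t\in O'$.

Take such a run and a point $x\in K_{i-1}$. Along a subsequence with $i(t)=i$ we have $x^{t-1}\to x$. Since $f(z^t)\le f(x^{t-1})$, we may assume that $z^t\to z$, and $z\in T_i(x)$ by continuity. If $y\in S_i(z)$ and $\|y-z\|<\sigma$, there are pairs of arbitrarily small diameter with $z\in O$ and $y_i\in O'$. Therefore $y\in K_i$, which proves that $z\in K_i^\circ$. ∎

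**Proposition 3.2.** *Under the hypotheses of Proposition 3.1, consider a run that satisfies (5) and has a limit point, and let $f^*=\liminf_t f(x^t)$. Then each $K_i^\circ$ contains a point where $f=f^*$, and*

$$f(y)\ge f^*\qquad\text{for all } x\in K_{i-1} \text{ and } y\in S_i(x). \tag{6}$$

*Proof.* By compactness of the level sets, $f^*$ is the minimum of $f$ on $\bigcup_iK_i$. By (5), the minimum of $f$ on $S_i(x)$ is attained in $K_i$, which gives (6). Now start from a limit point with value $f^*$ and apply (5) $m$ times. The value can neither increase nor fall below $f^*$, and each $K_i^\circ$ is visited. ∎

## 4. The three-block method

An exact step with a small gain makes the gradient small in two consecutive blocks. By Proposition 2.2, the error in the preceding step adds a third. We put $\Delta=f(x^0)-\inf_{R^n}f$.

**Proposition 4.1.** *Let $m=3$ and $X=R^n$, and suppose that Assumptions 1 and 2 hold.*

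(i) *Let $\varepsilon>0$, $\eta\in(0,1)$ and $\sigma_t=\sigma$. If*

$$\sigma\le\frac{\eta^2\varepsilon}{204\,\kappa nL},\qquad N\ge\frac{102\,\kappa n\Delta}{\eta^2\varepsilon\sigma},$$

*then the expected fraction of the points $x^2,\dots,x^{N+1}$ at which $\|\nabla f\|>\varepsilon$ is at most $\eta$.*

(ii) *If $\sum_t\sigma_t=\infty$ and $\sum_t\sigma_t^2<\infty$, then $\liminf_t\|\nabla f(x^t)\|=0$ with probability one.*

*Proof.* Let $i=i(t)$ and define

$$D_t=f(x^t)-f(z^{t+1})\ge0,\qquad\delta_t=\nabla_if(x^t)-\nabla_if(z^{t+1}).$$

From $\nabla_if(z^t)=0$ we get $\|\nabla_if(x^t)\|\le L\sigma_t$ and $f(x^t)\le f(z^t)+L\sigma_t^2/2$. Hence

$$\sum_{t=1}^{N+1}D_t\le\Delta+\frac L2\sum_{t=1}^{N+1}\sigma_t^2. \tag{7}$$

The three partial gradients at $x^{t+1}$ satisfy

$$\|\nabla_if\|\le\|\delta_t\|+L\sigma_t+L\sigma_{t+1},\qquad\|\nabla_{i+1}f\|\le L\sigma_{t+1},\qquad\|\nabla_{i+2}f\|^2\le2LD_{t+1}.$$

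The last bound holds because exact minimization gains at least as much as a partial gradient step with stepsize $1/L$.

Suppose that $\sigma_t,\sigma_{t+1}\le\varepsilon/(12L)$. Then $\|\nabla f(x^{t+1})\|>\varepsilon$ forces either $\|\delta_t\|\ge\varepsilon/2$ or $D_{t+1}\ge\varepsilon^2/(32L)$. Call the probabilities of these three events $p_t$, $q_t$ and $r_t$, so that $p_t\le q_t+r_t$.

Apply Proposition 2.2(i) conditionally on $\mathcal F_t$, with $y^0=z^t$, $Y=S_{i+1}(z^t)$, $\theta=x^t-z^t$, and $U$ the subspace of block $i$. Using Jensen's inequality for $q_t$ and Markov's inequality for $r_t$, we obtain

$$\sigma_tq_t^2\le\frac{16\kappa n}\varepsilon(\mathbb ED_t+L\sigma_t^2),\qquad\sigma_tr_t^2\le\sigma_tr_t\le\frac3\varepsilon\,\mathbb ED_{t+1}.$$

Consequently

$$\sigma_tp_t^2\le\frac{32\kappa n}\varepsilon(\mathbb ED_t+L\sigma_t^2)+\frac6\varepsilon\,\mathbb ED_{t+1}. \tag{8}$$

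In case (i), (7) and (8) give

$$\frac1N\sum_{t=1}^Np_t^2\le\frac{51\kappa n}\varepsilon\Big(\frac\Delta{\sigma N}+2L\sigma\Big)\le\eta^2,$$

and the assertion follows from the Cauchy-Schwarz inequality.

In case (ii), (8) holds for all large $t$, so $\sum_t\sigma_tp_t^2<\infty$. Thus $\liminf_tp_t=0$ for every $\varepsilon>0$. A subsequence of $\nabla f(x^t)$ then tends to zero in probability, and a further subsequence does so almost surely. ∎

With the largest admissible $\sigma$, assertion (i) requires $O(\kappa^2n^2L\Delta\,\eta^{-4}\varepsilon^{-2})$ steps.

## 5. Critical limit points for an arbitrary number of blocks

When $m\ge4$, later blocks can react to an error and cancel most of its effect, so the preceding proof does not extend. We argue instead on the limit sets. We follow an open set of perturbation directions through one sweep, and use the later errors to bring many different responses back to a common point.

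**Proposition 5.1.** *Suppose that $f$ is of class $C^1$ with compact level sets, and that $X_i=R^{n_i}$ for $1\le i\le m-3$. Let Assumption 2 hold with $\sigma_t=\sigma>0$. Then, with probability one, either $f(x^t)\to+\infty$, or $\{x^t\}$ has a limit point $\bar x$ that is critical for Problem (1) and satisfies*

$$f(\bar x)=\liminf_{t\to\infty} f(x^t).$$

*Proof.* Consider a run satisfying (5). If it has no limit point, then $f(x^t)\to+\infty$. Otherwise Proposition 3.2 applies.

Let $E_i\subseteq R^n$ be the subspace corresponding to the first $\min\{i,m-3\}$ blocks. These blocks are unconstrained, so $X+E_i=X$. For $w\in K_i$, let $C_i(w)$ be the set of $u\in E_i$ for which there are $s_\nu\downarrow0$ and $u_\nu\to u$ in $E_i$ with

$$w+s_\nu u_\nu\in K_i. \tag{9}$$

A diagonal argument shows that $C_i(w)$ is closed.

We construct points $w^0,\dots,w^{m-1}$, with $w^i\in S_i(w^{i-1})$ for $i\ge1$, such that

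(a) $w^i\in K_i^\circ$ and $f(w^i)=f^*$;

(b) $\nabla f(w^i)$ is orthogonal to $E_i$;

(c) $C_i(w^i)$ has nonempty interior in $E_i$.

Proposition 3.2 provides $w^0\in K_0^\circ=K_m^\circ$ satisfying (a). Properties (b) and (c) are trivial for $E_0=\{0\}$. Suppose now that $w=w^i$ has been constructed, with $i\le m-2$, and let $O$ be the interior of $C_i(w)$ in $E_i$.

*The response to one direction.* Fix $u\in O$ and sequences as in (9). By (5), we can choose

$$z_\nu\in T_{i+1}(w+s_\nu u_\nu)\cap K_{i+1}^\circ .$$

Write $z_\nu=y_\nu+s_\nu u_\nu$, so that $y_\nu\in S_{i+1}(w)$. The values $f(z_\nu)\le f(w+s_\nu u_\nu)$ are bounded above. After passing to a subsequence, $z_\nu$ and $y_\nu$ therefore converge to a point $y=y(u)$. This point belongs to $S_{i+1}(w)\cap K_{i+1}^\circ$, and $f(y)=f^*$.

By (6) we have $f(y_\nu)\ge f^*=f(w)$. Together with (b), this gives

$$f(y_\nu+s_\nu u_\nu)-f(y_\nu)\le f(w+s_\nu u_\nu)-f(w)=o(s_\nu).$$

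The mean value theorem and the continuity of $\nabla f$ yield

$$\nabla f(y)^Tu\le0. \tag{10}$$

Now let $v$ be any element of $C_i(w)$, with $w+s'_\nu v_\nu\in K_i$ as in (9). Since $y+s'_\nu v_\nu\in S_{i+1}(w+s'_\nu v_\nu)$, inequality (6) gives $f(y+s'_\nu v_\nu)\ge f^*=f(y)$. Hence

$$\nabla f(y)^Tv\ge0\qquad\text{for all } v\in C_i(w). \tag{11}$$

As $u$ is interior to $C_i(w)$, (10) and (11) imply that $\nabla f(y)$ is orthogonal to $E_i$. Moreover, $y$ minimizes $f$ on $S_{i+1}(w)$ by (6), so $\nabla_{i+1}f(y)=0$ if $i+1\le m-3$. In all cases $\nabla f(y)$ is orthogonal to $E_{i+1}$. Thus every $y(u)$ satisfies (a) and (b) at index $i+1$.

*A response common to many directions.* The points $y(u)$, $u\in O$, lie in a compact level set. Select finitely many of them, $y^1,\dots,y^J$, so that every $y(u)$ is at distance less than $\sigma$ from one of these.

Take $u\in O$, with its sequences as above, and $l$ such that $\|y^l-y(u)\|<\sigma$. Let $F$ be the orthogonal complement of $E_i$ in $E_{i+1}$. It is either $\{0\}$ or the subspace of block $i+1$. For any $e\in F$, the point $y^l+s_\nu(u_\nu+e)$ belongs to $S_{i+1}(z_\nu)$, and its distance from $z_\nu$ tends to $\|y^l-y(u)\|$. Since $z_\nu\in K_{i+1}^\circ$, this point lies in $K_{i+1}$ for large $\nu$. Therefore $u+e\in C_{i+1}(y^l)$, and we have shown that

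$$O+F\subseteq C_{i+1}(y^1)\cup\dots\cup C_{i+1}(y^J).$$

The left side is a nonempty open subset of $E_{i+1}$, and the right side is a finite union of closed sets. One of these sets has nonempty interior. The corresponding $y^l$ is taken as $w^{i+1}$, which completes the induction.

*The last three blocks.* Set $\bar x=w^{m-1}$. By (b), $\nabla_if(\bar x)=0$ for $i\le m-3$.

Since $w^{m-2}\in K_{m-2}^\circ$, every feasible change of its block $m-2$ by less than $\sigma$ gives a point of $K_{m-2}$. By (6), any subsequent feasible change of block $m-1$ leaves $f\ge f^*$. Hence $\bar x$ is a local minimizer with respect to blocks $m-2$ and $m-1$.

Finally, $\bar x\in K_{m-1}$, so (6) shows that $\bar x$ minimizes $f$ with respect to block $m$. Thus $\bar x$ is critical with respect to every block. ∎

In particular, if every critical point is a global minimizer, then $\liminf_t f(x^t)=\min_Xf$ on almost every bounded run. For $m=3$ and compact $X$, the proposition gives a critical limit point almost surely for every $C^1$ objective.

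## 6. Counterexamples

Throughout this section $\sigma_t\le1/4$. The three examples use the same device, in which one coordinate of each block records the progress of the sweep.

Write $x_i=(p_i,y_i)$ and $X_i=I\times Y_i$, where $I$ is $R$ or $[-2,2]$. Let $h_1,\dots,h_m$ be $C^2$ functions of $y=(y_1,\dots,y_m)$ with bounded first and second derivatives. We require that $|h_i|\le H$ and that $h_{i-1}$ does not depend on $y_i$. Choose $C^\infty$ functions with bounded second derivatives as follows:

- $\chi:R\to[0,1]$ vanishes on $(-\infty,0]$ and equals 1 on $[1/2,\infty)$;
- $W\ge0$ is coercive, vanishes exactly at $\pm1$, and exceeds $2H$ on $[-1/2,1/2]$;
- $V\ge0$ is coercive and vanishes on a ball $B(0,M)$.

In each example, $M$ is taken so large that all the vectors $y_i$ considered are interior to this ball.

Let $q^0=(1,\dots,1)\in R^m$, and obtain $q^t$ from $q^{t-1}$ by reversing the sign of entry $i(t)$. This sequence runs periodically through $2m$ distinct vectors. Define

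$$f(x)=\sum_{j=1}^m\big[W(p_j)+V(y_j)\big]+\sum_{t=1}^{2m}h_{i(t)}(y)\prod_{j=1}^m\chi(q_j^tp_j). \tag{12}$$

This function has compact level sets and satisfies Assumption 1.

We say that $x$ is *in phase $t$* if $q_j^tp_j\ge3/4$ for all $j$. Near such a point, the last sum in (12) equals $h_{i(t)}(y)$. With $i=i(t)$, we say that step $t$ *advances* if $z_i^t=(q_i^t,y_i)$, where $y_i$ minimizes $h_i$ over $Y_i$ with the other blocks fixed.

**Proposition 6.1.** *Let $x^{t-1}$ be in phase $t-1$, and let $i=i(t)$. Suppose that the minimum $\mu$ of $h_i$ over $y_i\in Y_i$ is attained in $B(0,M)$ and is smaller than the value of $h_{i-1}$ at $x^{t-1}$. Then step $t$ advances and $x^t$ is in phase $t$.*

*Proof.* Up to a constant, the objective of the subproblem is

$$W(p_i)+V(y_i)+\chi(-q_i^tp_i)\,h_{i-1}+\chi(q_i^tp_i)\,h_i .$$

It exceeds $H\ge\mu$ when $|p_i|<1/2$. It is at least $h_{i-1}>\mu$ when $q_i^tp_i\le-1/2$. In the remaining case it equals $W+V+h_i$, whose minimum is $\mu$ and can be attained only with $p_i=q_i^t$ and $h_i=\mu$. The last assertion follows from $\sigma_t\le1/4$. ∎

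The first example is a failure that random errors never remove.

**Proposition 6.2.** *There are four compact boxes $X_i\subset R^4$, a $C^\infty$ function $f$ and a nonempty open set of starting points with the following property. For any $\sigma_t\le1/4$ and any errors satisfying Assumption 2, with probability one, $\mathcal R(x^t)\ge3/4$ for all $t$ and no limit point is critical.*

*Proof.* Take $I=[-2,2]$ and $y_i=(a_i,b_i,s_i)\in Y_i=[0,1]^2\times[-1,1]$. Write $u_i=a_i+b_i$ and $d_i=a_i-b_i$, so that $|d_i|\le u_i$. In (12) use

$$h_i=3u_i+(1-s_i^2)+2u_{i-1}-s_id_{i-1}+s_{i-1}d_{i-2},$$

cut off smoothly outside a neighbourhood of the feasible set.

We claim that $x^t$ is in phase $t$ and that, with $i=i(t)$,

$$u_j>0,\quad a_j,b_j\le\tfrac14,\quad|s_j|\ge\tfrac34\ \text{ for all } j,\qquad s_id_{i-1}\ge0,\quad s_{i-1}d_{i-2}\ge0. \tag{13}$$

This holds for $t=0$ whenever $p_j,s_j>3/4$ and $0<b_j<a_j<1/4$ for all $j$. Suppose it holds at time $t-1$. Then $s_{i-2}d_{i-3}\ge0$, and so

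$$h_{i-1}\ge3u_{i-1}+u_{i-2}>2u_{i-1}+u_{i-2}\ge\min_{y_i}h_i .$$

By Proposition 6.1, step $t$ advances. The minimizers of $h_i$ have $a_i=b_i=0$ and $s_i=\pm1$, with $s_id_{i-1}=|d_{i-1}|$. The error preserves the sign of $s_i$ and almost surely makes $u_i>0$. This proves the claim.

In phase $t$, the gradient of $f$ with respect to $(a_{i-2},b_{i-2})$ is $s_{i-1}(1,-1)$. One of its entries is at most $-3/4$, and the corresponding variable is at most $1/4$, so it can be increased. Hence $\mathcal R(x^t)\ge3/4$. The same reasoning applies at every limit point. ∎

By adding unconstrained blocks that enter only through terms $\|x_j\|^2$, we see that $m-3$ cannot be replaced by $m-4$ in Proposition 5.1, for any $m\ge4$.

The next example shows that Proposition 4.1 does not extend to four blocks. Each block stores the error of its predecessor in a form that is almost insensitive to its own error. The storage relies on the failure of Sard's theorem for finitely differentiable functions, found by Whitney [16]. We use a sum of functions on Cantor sets, as in [7].

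**Proposition 6.3.** *For every integer $\ell\ge2$ there are an unconstrained problem with four blocks and a point $x^0$ with the following properties. The objective is of class $C^{2\ell+2}$, has compact level sets and satisfies Assumption 1. If Assumption 2 holds and $\sigma_t\le\min\{1/4,2\sigma_{t+1}\}$ for all $t$, then*

$$\mathbb P\big(\|\nabla f(x^t)\|\ge1\text{ for all } t\le N\big)\ge1-C\sum_{t=1}^N\sigma_t^\ell ,$$

*where $C$ depends only on $\ell$ and $\kappa$.*

*Proof.* Let $r=2\ell+2$ and $d=2r$. On the middle-thirds Cantor set $\Gamma$ define

$$g\Big(\sum_{k\ge1}2\epsilon_k3^{-k}\Big)=\sum_{k\ge1}\epsilon_k2^{-dk},\qquad\epsilon_k\in\{0,1\}.$$

If $\beta,\beta'\in\Gamma$ first differ in digit $k$, then $|\beta-\beta'|\ge3^{-k}$ and $|g(\beta)-g(\beta')|\le2\cdot4^{-rk}$. Hence $|g(\beta)-g(\beta')|=o(|\beta-\beta'|^r)$ uniformly on $\Gamma$. By Whitney's extension theorem [15], a function with this property on a compact set has a compactly supported $C^r$ extension whose derivatives of orders $1,\dots,r$ vanish on that set.

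Using this extension, put

$$\Psi(\beta_1,\dots,\beta_d)=\sum_{j=1}^d2^{j-1}g(\beta_j)-\tfrac12 .$$

Expansion in base $2^d$ shows that $\Psi(\Gamma^d)=[-1/2,1/2]$. Taylor's formula gives

$$|\Psi(b+e)-\Psi(b)|\le C_1\|e\|^r\qquad\text{for all } b\in\Gamma^d,\ e\in R^d. \tag{14}$$

Every compact set is the zero set of a nonnegative $C^\infty$ function that is constant outside a ball. Let $Q$ be such a function for $\{(b,\Psi(b)):b\in\Gamma^d\}$. Let $A(a)=a^2/(1+a^2)$, and let $\iota$ be smooth and compactly supported, with $\iota(a)=a$ on $[-1,1]$. In (12) take $y_i=(a_i,b_i)\in R\times R^d$ and

$$h_i=A(a_i)+Q(b_i,a_{i-1})+\iota(a_{i-2})-\Psi(b_{i-1}).$$

Write $\lambda_j=a_{j-1}-\Psi(b_j)$, and suppose that all $|a_j|\le1/4$. The minimum of $h_i$ over $y_i$ is then $\lambda_{i-1}$. It is attained exactly when $a_i=0$, $b_i\in\Gamma^d$ and $\Psi(b_i)=a_{i-1}$. Since $h_{i-1}\ge A(a_{i-1})+\lambda_{i-2}$, Proposition 6.1 applies if

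$$A(a_{i-1})>|\lambda_{i-1}|+|\lambda_{i-2}|. \tag{15}$$

Start in phase 0, with $b_j\in\Gamma^d$ and $a_j=\Psi(b_j)=1/4$ for all $j$. Then all $\lambda_j$ vanish, and step 1 advances.

Suppose that steps $1,\dots,t$ have advanced, and let $i=i(t)$. By (14) and the condition on the error sizes, at $x^t$ we have

$$|\lambda_i|+|\lambda_{i-1}|\le C_1(1+2^r)\sigma_t^r .$$

By (15), step $t+1$ advances unless $|a_i|\le C_2\sigma_t^{r/2}$. But $a_i$ is a coordinate of the error at step $t$, so its conditional density is at most $C_3\kappa/\sigma_t$. The exceptional event therefore has conditional probability at most $C\sigma_t^{r/2-1}=C\sigma_t^\ell$.

As long as all steps advance, $\partial f/\partial a_{i-2}=1$ at $x^t$. A union bound completes the proof. ∎

For constant $\sigma$, the gradient in this example stays large for $\lfloor\sigma^{-\ell}/(2C)\rfloor$ steps with probability at least $1/2$, although Proposition 5.1 applies. For $\sigma_t=\sigma/t$ with $\sigma$ small, it stays large forever with probability at least $1/2$. So both parts of Proposition 4.1 fail for $m=4$.

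The last example shows that the condition $\sum_t\sigma_t=\infty$ is needed in Proposition 4.1(ii).

**Proposition 6.4.** *For every summable sequence with $0<\sigma_t\le1/4$, there are an unconstrained problem with three blocks and a point $x^0$ such that $\liminf_t\|\nabla f(x^t)\|\ge1$ on every run of the IGS method. The objective is $C^\infty$, has compact level sets and satisfies Assumption 1.*

*Proof.* Put $\sigma_0=1/4$ and, for $t\ge0$,

$$c_t=2\sigma_t+4\sum_{s>t}\sigma_s,\qquad J_t=[c_t-\sigma_t,\,c_t+\sigma_t].$$

These intervals consist of positive numbers, and $J_t$ lies strictly to the left of $J_{t-1}$. Choose $Q$ as in the previous proof, now with zero set

$$\{(0,0)\}\cup\bigcup_{t\ge1}\{c_t\}\times J_{t-1},$$

and choose $\iota$ equal to the identity on $[-1,c_0+2]$. In (12) take scalar $y_i$ and $h_i=Q(y_i,y_{i-1})+\iota(y_{i-1})$. Start in phase 0 from $y=(0,c_0+1,c_0)$.

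Before step $t$ we have, by induction, $y_{i-1}\in J_{t-1}$ and $y_{i-2}>y_{i-1}$. Indeed, these conditions imply that $h_i$ has the unique minimizer $y_i=c_t$, with value $y_{i-1}<y_{i-2}\le h_{i-1}$. So the step advances, and after the error $y_i\in J_t$ and $y_i<y_{i-1}$.

Since $\nabla Q$ vanishes on the zero set of $Q$, we have $\partial f/\partial y_{i-1}=1+O(\sigma_t)$ at $x^t$. ∎

## 7. A randomly shifted modification of the GS method

In Propositions 6.2 and 6.3, an error stays frozen while the other blocks adapt to it. This can be prevented by perturbing all the variables at each step. To keep the iterates feasible, we shift the argument of $f$ by a slowly varying random vector. Random-walk perturbations have been used for a different purpose in online prediction [4].

Let $\xi^1,\xi^2,\dots$ have density on $R^n$ proportional to $\exp(-n\|\xi\|)$, each being independent of the past.

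**SGS Method**

*Data.* $x^0\in X$ and $\gamma\in[0,1]$.

*Step 0.* Set $\theta^0=0$, $v^0=x^0$ and $t=1$.

*Step 1.* Choose $\sigma_t\ge0$, draw $\xi^t$, and set $\theta^t=(1-\gamma)\theta^{t-1}+\sigma_t\xi^t$.

*Step 2.* Let $x^t$ minimize $f(\cdot+\theta^t)$ over $S_{i(t)}(x^{t-1})$, and set $v^t=x^t+\theta^t$. Increase $t$ by one and return to Step 1. □

If $X=R^n$ and $\gamma=0$, the method is simply $v^t\in T_{i(t)}(v^{t-1}+\sigma_t\xi^t)$.

Suppose that Assumption 1 holds. Put $u^t=v^{t-1}-\gamma\theta^{t-1}$, and let $\mathbb E_t$ denote expectation given the history before $\xi^t$ is drawn. Apply Proposition 2.2(ii) with

$$U=R^n,\qquad y^0=u^t,\qquad Y=S_{i(t)}(x^{t-1})+(1-\gamma)\theta^{t-1}.$$

By (4) and the symmetry of $\xi^t$,

$$\mathbb E_tf(u^t+\sigma_t\xi^t)\le f(u^t)+L\sigma_t^2,\qquad\mathbb E_t\|\nabla f(u^t+\sigma_t\xi^t)-\nabla f(u^t)\|\le L\sigma_t .$$

We obtain the following inequality, which is trivial when $\sigma_t=0$:

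$$\frac{\sigma_t}n\,\mathbb E_t\|\nabla f(v^t)-\nabla f(u^t)\|\le f(u^t)-\mathbb E_tf(v^t)+6L\sigma_t^2. \tag{16}$$

Without constraints, an arbitrarily small *relative* perturbation makes every limit point of the completed sweeps critical.

**Proposition 7.1.** *Let $X=R^n$ and $\gamma=0$, and suppose that Assumption 1 holds. Let $0<\eta\le1/(12mnL)$ and $g_k=\|\nabla f(v^{km})\|$, and use $\sigma_t=\eta g_k$ for $km<t\le(k+1)m$. Then*

$$\sum_{k=0}^\infty\mathbb E\,g_k^2\le\frac{2n\Delta}\eta .$$

*In particular, with probability one, every limit point of $\{v^{km}\}$ is critical. If also $\|\nabla f\|^2\ge2\mu(f-\inf f)$ on $R^n$ for some $\mu\in(0,L]$, then*

$$\mathbb Ef(v^{km})-\inf f\le(1-\eta\mu/n)^k\Delta .$$

*Proof.* Fix $k$ and let $\delta^j=\nabla f(v^{km+j})-\nabla f(v^{km+j-1})$ for $j=1,\dots,m$. Since $\nabla_if(v^{km+i})=0$, we have $\nabla_if(v^{km})=-\sum_{j\le i}\delta_i^j$. Thus $-\nabla f(v^{km})$ is a sum of orthogonal projections of the vectors $\delta^j$, and $g_k\le\sum_j\|\delta^j\|$.

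Here $u^t=v^{t-1}$. Summing (16) over the sweep and conditioning on its start, we get

$$\mathbb E_{km+1}f(v^{(k+1)m})\le f(v^{km})-\frac\eta ng_k^2+6mL\eta^2g_k^2\le f(v^{km})-\frac\eta{2n}g_k^2 .$$

Taking expectations and summing gives the first bound. Hence $\sum_kg_k^2<\infty$ almost surely, and $g_k\to0$. The last assertion follows by inserting the lower bound on $g_k^2$ in the same inequality. ∎

With the largest admissible $\eta$, the mean of $\mathbb Eg_k^2$ over the first $N$ sweeps is at most $24mn^2L\Delta/N$.

Under constraints the shift must remain small, which is ensured by taking $\gamma>0$.

**Proposition 7.2.** *Suppose that Assumption 1 holds and that $\|\nabla f\|\le G$ on $X$. Let $0<\sigma\le r/2$, and take $\sigma_t=\sigma$ and $\gamma=2\sigma^2/r^2$. Then the feasible points $x^{km}$ satisfy*

$$\frac1N\sum_{k=1}^N\mathbb E\,\mathcal R(x^{km})\le\frac{n\Delta}{\sigma N}+\frac{2mnG\sigma}r+10mnL\sigma+Lr .$$

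*For $\sigma=N^{-2/3}$ and $r=2N^{-1/3}$, the right side is $O(N^{-1/3})$.*

*Proof.* By (4), $\mathbb E\|\theta^t\|^2\le(1-\gamma)\mathbb E\|\theta^{t-1}\|^2+\gamma r^2$. Hence $\mathbb E\|\theta^t\|^2\le r^2$ for all $t$.

The segment from $v^{t-1}$ to $u^t$ has length $\gamma\|\theta^{t-1}\|$ and lies within distance $\|\theta^{t-1}\|$ of $x^{t-1}\in X$. Therefore

$$\mathbb E\big[f(u^t)-f(v^{t-1})\big]\le\gamma(Gr+Lr^2)=\frac{2G\sigma^2}r+2L\sigma^2,$$

and $\mathbb E\|\nabla f(u^t)-\nabla f(v^{t-1})\|\le L\gamma r\le2L\sigma$. Combining these bounds with (16) gives

$$\mathbb E\|\nabla f(v^t)-\nabla f(v^{t-1})\|\le\frac n\sigma\,\mathbb E\big[f(v^{t-1})-f(v^t)\big]+\frac{2nG\sigma}r+10nL\sigma. \tag{17}$$

Let $g$ be the vector with blocks $g_i=\nabla_if(v^{(k-1)m+i})$. Block $i$ of the feasible iterate does not change during the rest of the sweep, so the optimality conditions of the subproblems give $-g\in N_X(x^{km})$. As in the previous proof, $\nabla f(v^{km})-g$ is a sum of orthogonal projections of the gradient increments in that sweep. Hence

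$$\mathcal R(x^{km})\le L\|\theta^{km}\|+\sum_{t=(k-1)m+1}^{km}\|\nabla f(v^t)-\nabla f(v^{t-1})\| .$$

We take expectations, use (17) and average over $k$. The function values telescope to at most $\Delta$, which proves the bound. ∎

## 8. Concluding remarks

For exact computation, the GS method is safe for arbitrary smooth objectives only with two blocks. With random errors of fixed size and compact level sets, almost every bounded run has a critical limit point for three constrained blocks and for any number of unconstrained ones. Four constrained blocks are enough for a failure that survives the errors.

Proposition 5.1 asserts the existence of one critical limit point. This cannot be strengthened to all limit points, since errors of fixed size fill a neighbourhood in the updated block. Assumption 2 requires densities, so deterministic rounding is not covered. The bounds of Section 7 are not meant to improve on those of proximal methods. They show that polynomial complexity is compatible with a cyclic order and exact, unregularized subproblems. We leave open whether a bound like that of Proposition 4.1 holds for three constrained blocks.
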